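# EXACT BLIND DECONVOLUTION OF RANDOM SPARSE IMAGES UNDER ARBITRARY EVEN BLURS OF LIMITED SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An even point spread function (PSF) changes the magnitude of each Fourier coefficient of an image and may reverse its sign. Chan and Wong proved that alternating minimization with $H^1$ regularization never corrects these signs. We show that sparsity corrects both signs and magnitudes. On a periodic grid of $N$ pixels, suppose that a known filter turns the image into $s$ spikes at independent uniform positions, none much larger than their root mean square. Point sources and one-dimensional piecewise constant signals are examples. Let the PSF be any even function of unit sum supported in a known box of $K$ pixels, narrower than the image by a power of $\log N$. If $(\log N)^C\le s\le \min(N,N^2/K^2)/(\log N)^C$, then with high probability a spectral step and one linear program recover the image and the PSF exactly from one noise-free observation. No initial guess is needed, and the PSF may be arbitrarily ill-conditioned or singular. An associated convex alternating minimization converges from every starting point, and is stable when the noise is sufficiently small relative to the spectrum of the PSF.

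## 1. Introduction and summary

In blind deconvolution one observes

$$z=h^{true}\star u^{true}+\eta \tag{1}$$

and seeks both the image $u^{true}$ and the PSF $h^{true}$. You and Kaveh [19] and Chan and Wong [3] applied alternating minimization (AM) to the functional

$$\|h\star u-z\|_2^2+\alpha_1r(u)+\alpha_2r(h). \tag{2}$$

Chan and Wong [4] then computed the limit of AM for the $H^1$ regularizer with periodic boundary conditions. The restored image keeps the phase of the initial guess, and its magnitude spectrum is proportional to that of the restored PSF. They also reported a one-dimensional experiment in which total variation (TV) recovered both the phase and the magnitude of a motion blur. They had no analysis of that case.

The Gaussian, motion and out-of-focus blurs discussed in [4] are all even. Their transforms are real, so the unknown part of the phase is a pattern of signs. This suggests a precise question. Can a sparsity prior such as TV provably restore signs and magnitudes, for every even PSF and without an initial guess?

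We answer yes for random sparse images and PSFs of limited support. The PSF may cover $K=\sqrt N$ pixels while the number $s$ of spikes is within logarithmic factors of $N$. Nearly $\sqrt N$ copies of the PSF then overlap at a typical pixel.

The method does not minimize (2). It first cuts the frequency plane into cells, on most of which the transform of the PSF is nearly constant. Products of the corresponding band-pass images share a weak common component, and singular vectors extract the signs from it. This gives an approximate image, which fixes the normalization in a convex problem. The solution of that problem is exact.

Earlier guarantees are of several kinds.

- For TV without a penalty on the PSF, the no-blur solution has no more energy than the true one [12, 15]. Perrone and Favaro [15] prove that a projected AM nevertheless recovers a three-pixel blur of one step. Local guarantees for other priors are given in [14].
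- The closest result we know is that of Kuo, Zhang, Lau and Wright [10]. They recover a shift-incoherent kernel of length $K$ from a random sparse signal of length polynomial in $K$. Their kernel need not be even. However, the spike density must be below $K^{-1/2}$, below about $K^{-3/4}$ for generic kernels, and about $1/K$ for smooth ones. For even kernels with $K\le\sqrt N$ we allow density $(\log N)^{-C}$ and assume no incoherence. This is an improvement once $K$ exceeds a power of $\log N$.
- Sun and Donoho [17] reach constant density by a convex program. Their exact finite-sample recovery needs a short inverse filter and an initial approximation to the kernel.
- Ahmed, Recht and Romberg [1] need a known random subspace containing the signal.

Several ingredients are borrowed. Linear phase constraints go back to Hayes, Lim and Oppenheim [6]. Jacques and Feuillen [8] combine them with a linear normalization for Gaussian measurements whose phases are known. Convex inverse filtering appears in [9, 17]. Our spectral step is related to phase estimation from higher-order spectra [13] and to fourth-moment methods for finding sparse vectors [7]. Lemma 5.5 adapts the chaining argument of [16].

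The model and the algorithm are given in §2, the theorem in §3, examples in §4, and the proof in §5.

## 2. Discretization and the algorithm

Images are functions on $G=\mathbb Z_m\times\mathbb Z_n$, where $n=1$ is allowed. Put $N=mn\ge8$ and $L=\log N$. We write $\chi_\xi$ for the characters of $G$, and

$$\hat v(\xi)=\sum_xv(x)\overline{\chi_\xi(x)},\qquad \check v(x)=v(-x).$$

Thus $\|v\|_2^2=N^{-1}\sum_\xi|\hat v(\xi)|^2$. We make three assumptions.

**(A1) Image.** A known real filter $D$, with $\hat D(\xi)\ne0$ for $\xi\neq0$, satisfies

$$D\star u^{true}=a:=\sum_{i=1}^s\gamma_i\delta_{x_i},\qquad \sum_i\gamma_i^2=1,\qquad |\gamma_i|\le L/\sqrt s .$$

The positions $x_i$ are independent and uniform on $G$. The $\gamma_i$ are fixed unknown real numbers, with sum zero if $\hat D(0)=0$. The normalization only fixes the unit of intensity. Taking $D=\delta$ gives point sources. For $n=1$, the first difference gives piecewise constant signals, and $\|D\star u\|_1=TV(u)$.

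**(A2) Blur.** The PSF $h=h^{true}$ is fixed, real and even, and has sum one. It is supported in a known box $[-k_1,k_1]\times[-k_2,k_2]$, with integers $k_1\ge1$ and $k_2\ge0$. We put $K=(2k_1+1)(2k_2+1)$.

**(A3) Noise.** The noise is real and $|\hat D\hat\eta|\le\nu|\hat h|$ at every frequency.

By counting roots in one variable at a time, the transform of any nonzero function supported in the box has at most

$$(2k_1/m+2k_2/n)N \tag{3}$$

zeros. Let $H$ and $Z$ be $\hat h$ and $\hat D\hat z$, both set to zero at the at most four frequencies with $2\xi=0$. Then

$$Z=H(\hat a+\hat e),\qquad H\text{ real and even},\qquad e\text{ real},\qquad |\hat e|\le\nu. \tag{4}$$

We next define the cells. Let $\varepsilon=L^{-c_1}$, where $c_1$ is the constant of Theorem 3.1. Let $B_j$ be the least odd integer $\ge k_j\varepsilon^{-4}$, and put $\Gamma=\mathbb Z_{B_1}\times\mathbb Z_{B_2}$ and $B=B_1B_2$. For $b\in\Gamma$ set

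$$Q_b=o_b+Q,\qquad o_b=(\lfloor b_1m/B_1\rfloor,\lfloor b_2n/B_2\rfloor),\qquad Q=[0,q_1)\times[0,q_2),$$

where $q_1=\lfloor m/B_1\rfloor$ and $q_2=\lfloor n/B_2\rfloor$. These sets of frequencies are disjoint. We use the conventions $0/0=0$ and $\operatorname{sign}0=1$.

> **Spectral step**
>
> 1. For $b\in\Gamma$, let $\hat w_b=Z/\max_{Q_b}|Z|$ on $Q_b$ and $\hat w_b=0$ elsewhere.
> 2. For $t\in\Gamma$, let $U_t$ be the $N\times B$ matrix whose column $b$ is the pointwise product $w_{b+t}\overline{w_b}$. Compute a leading right singular vector $\varphi_t$.
> 3. Set $T(b,b+2t)=\operatorname{sign}\operatorname{Re}\big(\varphi_t(b)\overline{\varphi_t(b+t)}\big)$. Since $B$ is odd, this defines a $B\times B$ matrix. Let $\tilde\sigma$ be the sign vector of a real leading right singular vector of $T$.
> 4. Let $\tilde a$ be the real part of the function whose transform is $\tilde\sigma_bZ/(\operatorname{mean}_{Q_b}|Z|^2)^{1/2}$ on each $Q_b$, and zero elsewhere.

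TABLE 1. *Recovery of the signs and of an approximate image.*

Now consider the affine space

$$\mathcal A=\{y\in\mathbb R^G:\ \operatorname{Im}(\hat y\,\overline Z)=0,\ \ \langle y,\tilde a\rangle=1\}.$$

At the frequencies where $Z\ne0$, its elements are the outputs of even inverse filters applied to $D\star z$. Without noise we solve the linear program

$$\min\{\|v\|_1:\ v\in\mathcal A\}. \tag{5}$$

In general we apply AM to the jointly convex functional

$$f(v,y)=\|v-y\|_2^2+\alpha\|v\|_1,\qquad v\in\mathbb R^G,\quad y\in\mathcal A. \tag{6}$$

> **Convex AM.** Given $v^0$, for $j=1,2,\dots$
>
> - let $y^j$ be the orthogonal projection of $v^{j-1}$ onto $\mathcal A$;
> - let $v^j=\operatorname{sign}(y^j)\,(|y^j|-\alpha/2)_+$.

TABLE 2. *Minimization of (6), first in $y$ and then in $v$.*

## 3. Analysis of the algorithm

We first determine the solution of (5) and the behavior of AM. We then recover the PSF and describe the limits of the result.

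**THEOREM 3.1.** *There are absolute constants $c_1$ and $C$ with the following property. Assume (A1)–(A3) and*

$$L^C\le s\le L^{-C}\min\Big(N,\frac{N^2}{K^2}\Big),\qquad \frac{k_1}m,\ \frac{k_2}n,\ \nu\sqrt s\ \le L^{-C}. \tag{7}$$

*With probability at least $1-1/N$ over the positions, for every noise satisfying (A3), there is a real $\lambda$ with $\frac12\le|\lambda|\le2$ such that:*

1. *If $\eta=0$, then $\lambda a$ is the unique solution of (5).*
2. *For every $\alpha>0$ and every $v^0$, the AM iterates converge to a minimizer of (6). With $\tau=\alpha\sqrt s$, they satisfy*

$$\frac{\|v^j-\lambda a\|_1}{\|a\|_1}\le L^C\Big(\tau+\frac{\nu^2+\|v^0-\lambda a\|_2^2/j}{\tau}\Big). \tag{8}$$

*Proof.* See §5. □

The unknown factor $\lambda$ can be removed because the PSF has sum one.

**COROLLARY 3.2.** *Under the same assumptions, with $\eta=0$ and the same probability, the solution $v$ of (5) determines $h^{true}$ and $u^{true}$ exactly. The equation $g\star v=D\star z$ has exactly one solution $g$ supported in the box, and*

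$$h^{true}=\frac{g}{\sum g},\qquad D\star u^{true}=\Big(\sum g\Big)v,\qquad \sum u^{true}=\sum z .$$

*Proof.* One solution is $g=h/\lambda$. The transform of the difference of two solutions vanishes wherever $\hat a\ne0$. By Lemma 5.1(b),(c), there are at least $N/L^{c}$ such frequencies, with $c$ absolute. For $C$ large this exceeds (3), so the difference is zero. The formulas follow from $\sum h=1$. □

For noisy data, take $v^0=0$, $\tau=\nu$ and $j\ge\nu^{-2}$. Then (8) gives a relative error $O(L^C\nu)$. Here $\nu$ is the bound on the spectral error of inverse filtering with the *known* PSF.

The result has three limitations.

1. It concerns (5) and (6). It does not describe the minimizers of the nonconvex TV version of (2).
2. It needs an even PSF and independent spike positions. In two dimensions it covers point sources and images with sparse Laplacian, but not cartoons with long edges.
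3. Condition (A3) is severe when $\hat h$ decays rapidly. The exponent $C$ has not been optimized, and the theorem is meaningful only for large $N$.

## 4. Examples

We illustrate the theorem for large $N$ and noise-free data. No numerical experiments are reported.

*Motion blur in one dimension.* Let $n=1$, let $D$ be the first difference, and let $h$ be uniform on $2k+1\le\sqrt N$ pixels. Corollary 3.2 recovers the PSF and a signal with between $L^C$ and $N/L^C$ random jumps. The algorithm is not told that the PSF is uniform.

Compare this with the $H^1$ iteration started from $z$. Its limit $u$ has the phase of $z$ [4, Corollary 3.3]. On the set $A=\{\hat h<0\}$ we therefore have $|\hat D\hat u-\hat a|\ge|\hat a|$. By Lemma 5.1(c), with high probability,

$$\|D\star u-a\|_2^2\ge\frac{|A|}N-o(1)=\frac k{2k+1}-o(1).$$

This holds for all $\alpha_1$ and $\alpha_2$, while $\|a\|_2=1+o(1)$.

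*Point sources in two dimensions.* On an $n\times n$ grid, the corollary recovers between $L^C$ and $n^2/L^C$ random sources under any even PSF of side at most $\sqrt n$. This includes out-of-focus disks, truncated Gaussians, centered motion blurs and their convolutions. Frequencies annihilated by the blur are restored too.

## 5. Appendix: Proof of Theorem 3.1

Lemmas 5.2–5.4 show that $\tilde a$ is close to $\pm a$. Lemmas 5.5 and 5.6 show that such an approximation makes (5) exact.

Throughout, $\Lambda$ denotes a power $L^c$. Its exponent is absolute, may change from line to line, and does not depend on $c_1$ or $C$. We choose $c_1$ large, and then $C$ large compared with $c_1$. By (7),

$$\vartheta:=\sqrt{\frac sN}+\frac1{\sqrt s}+\frac{K\sqrt s}N+\frac{k_1}m+\frac{k_2}n+\nu\sqrt s\le6L^{-C/2}.$$

So $\vartheta$ is smaller than any fixed power of $\varepsilon$ that we need. The same is true of $1/q_j$ whenever $k_j\ge1$. With $\mu=|Q|/N$, we have

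$$1-\varepsilon\le B\mu\le1,\qquad \varepsilon^{-4}\le B_1\le B\le K\varepsilon^{-8}. \tag{9}$$

For a random variable $X$ and a number $Y$, write $X\prec Y$ if $(\mathbb E|X|^p)^{1/p}\le p^cY$ for all $p\ge L$, with $c$ absolute. This relation is preserved by averages, by sums and products of a bounded number of terms, and by maxima of $N^{O(1)}$ terms. By Markov's inequality it implies that $|X|\le\Lambda Y$ with probability at least $1-N^{-10}$.

We use $O(N)$ such events, all depending only on the positions. "With high probability" means on their intersection, which has probability at least $1-1/N$.

We need three standard tools.

*Bernstein's inequality* [18]. Let $X_i$ be independent centered matrices with at most $N$ rows and columns, scalars included. Suppose $\|X_i\|\le R$, and that $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$ are at most $\Sigma^2$. Then $\|\sum X_i\|\prec\Sigma+R$.

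*Splitting.* A sum over pairs $i\ne j$ is $4$ times the average, over all ordered partitions $(I,I')$ of the indices, of the sum over $I\times I'$. For triples of distinct indices, use three classes and the factor $27$.

*Suprema* [11]. Let $\theta_i$ be independent random signs. In $L^p$, the supremum of the absolute values of centered independent sums is at most twice that of the corresponding sums with random signs (symmetrization). Replacing $\theta_i|t_i|$ by $\theta_it_i$, for real $t_i$, costs another factor $2$ (contraction). A process $\sum\theta_it_i$ that vanishes at one index has supremum at most $c\sqrt p\int\sqrt{\log\mathcal N(\delta)}\,d\delta$ in $L^p$ (Dudley's inequality). Here $\mathcal N$ is the covering number in any metric dominating the $\ell^2$ distance of the coefficients.

Put $a_I=\sum_{i\in I}\gamma_i\delta_{x_i}$ and $a^{(2)}=\sum_i\gamma_i^2\delta_{x_i}$.

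**LEMMA 5.1.** *Let $I$ be a fixed set of indices.*

*(a) If $g$ is fixed and $\sum g=0$, then $\|g\star a_I\|_\infty\prec\|g\|_2/\sqrt N+\|g\|_\infty/\sqrt s$.*

*(b) We have $\max_{\xi\ne0}|\hat a_I|\prec1$, $\ \max_{\xi\ne0}|\hat a^{(2)}|\prec s^{-1/2}$, and $\max_x\#\{i:x_i=x\}\prec1$.*

*(c) For a fixed nonempty set $A$ of nonzero frequencies, $\big|\operatorname{mean}_A|\hat a|^2-1\big|\prec|A|^{-1/2}+s^{-1/2}$. The same holds with $a^{(2)}/(\sum\gamma_i^4)^{1/2}$ in place of $a$.*

*Proof.* We only use $\sum\gamma_i^2=1$ and $|\gamma_i|\le L^2/\sqrt s$. Since $1/s\le\sum\gamma_i^4\le L^2/s$, the normalized weights of $a^{(2)}$ satisfy these conditions too.

Parts (a) and (b) follow from Bernstein's inequality. For (c), let $\kappa=\operatorname{mean}_{\xi\in A}\chi_\xi$. The quantity to be bounded is $\sum_{i\ne j}\gamma_i\gamma_j\kappa(x_i-x_j)$. Splitting reduces it to $\sum_{i\in I}\gamma_ig(x_i)$ with $g=\kappa\star a_{I'}$. This $g$ has sum zero, and (b) gives $\|g\|_2\prec\sqrt{N/|A|}$ and $\|g\|_\infty\prec1$. Apply Bernstein's inequality conditionally on $g$. □

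Since $|\hat a(0)|\le\sqrt s$, it follows that with high probability

$$\|a\|_2=1+O(\varepsilon),\qquad \|a\|_1\ge\|a\|_2^2/\|a\|_\infty\ge\sqrt s/\Lambda. \tag{10}$$

Call $b\in\Gamma$ *flat* if $|H/c_b-1|\le\varepsilon$ on $Q_b$ for some real $c_b\ne0$. Put $\sigma_b=\operatorname{sign}c_b$ for flat $b$, and $\sigma_b=1$ otherwise. The next lemma is the reason that the conditioning of the PSF plays no role.

**LEMMA 5.2.** *At most $\varepsilon B$ indices are not flat.*

*Proof.* Let $\mathcal H(\omega)=\sum_xh(x)e^{-ix\cdot\omega}$ for $\omega\in\mathbb C^2$, with $x$ running over the box. If $k_2=0$, ignore the second variable throughout.

A nonzero trigonometric polynomial of degree at most $k$ in one variable is a multiple of $e^{-ik\omega}$ times at most $2k$ factors $e^{i\omega}-\beta$. Replace a real $\omega$ by $\omega+\zeta$, with $|\zeta|\le r\le1$. The logarithm of the modulus of such a factor increases by at most $\log(1+2r/|e^{i\omega}-\beta|)$. The mean of this over $\omega$ is $O(r\log(e/r))$ uniformly in $\beta$, because $|e^{i\omega}-\beta|\ge\frac12\big|e^{i\omega}-\beta/|\beta|\big|$ for $\beta\ne0$.

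Take $r_j=\varepsilon^2/k_j$ and change one variable at a time. We obtain

$$\operatorname{mean}_{\omega\in[0,2\pi)^2}\ \log^+\Big|\frac{\mathcal H(\omega+\zeta)}{\mathcal H(\omega)}\Big|=O(\varepsilon^2L)\qquad\text{for }|\zeta_j|\le r_j .$$

The integrand is nonnegative and plurisubharmonic in $\zeta$. Its supremum over $|\zeta_j|\le r_j/2$ is therefore at most $16$ times its mean over $|\zeta_j|\le r_j$. By Fubini's theorem and Markov's inequality, this supremum is at most $1$ outside a set of $\omega$ of relative measure $O(\varepsilon^2L)\le\varepsilon/2$. For the remaining $\omega$, Cauchy's estimate gives

$$\mathcal H(\omega+\zeta)/\mathcal H(\omega)=1+O(\varepsilon^2)\qquad\text{for }|\zeta_j|\le4\pi/B_j .$$

All but $\varepsilon B/2$ of the boxes $2\pi\prod_j[b_j/B_j,(b_j+1)/B_j)$ contain such an $\omega$. The angular frequencies of $Q_b$ lie within $4\pi/B_j$ of that point in coordinate $j$. Finally, discard the at most four cells containing a solution of $2\xi=0$. □

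Call $t\in\Gamma$ *admissible* if $t_1\notin\{-1,0,1\}$. All but $\varepsilon B$ indices are admissible.

**LEMMA 5.3.** *With high probability, for every admissible $t$ there are $V_t\in\mathbb C^G$ and $S_t\in\mathbb R^\Gamma$ such that*

$$\|U_t-V_tS_t^{\mathsf T}\|\le\Lambda\sqrt\varepsilon\,\frac{\mu}{\sqrt s},\qquad \|V_t\|_2\|S_t\|_2\ge\frac{\mu}{\Lambda\sqrt s}.$$

*If $b$ and $b+t$ are flat, then $\sigma_b\sigma_{b+t}S_t(b)\in[1/\Lambda,4]$. Otherwise $S_t(b)=0$.*

*Proof.* **Step 1: removing the dependence on the normalization.** By Lemma 5.1(c), we can fix an integer $J\le\Lambda$ so that any fixed set of $J$ frequencies contains, with high probability, one at which $|\hat a|\ge0.6$.

Let $A_b$ consist of $J$ frequencies of $Q_b$ at which $|H|$ is largest, and put $\ell_b=\min_{A_b}|H|$. Define

$$\hat\psi_b=\frac{H}{\max(|H|,\ell_b)}\,1_{Q_b},\qquad \rho_b=\frac{\ell_b}{\max_{Q_b}|Z|}.$$

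The $\psi_b$ are deterministic and mutually orthogonal. They have sum zero and satisfy $|\hat\psi_b|\le1$, $\|\psi_b\|_2^2\le\mu$ and $\|\psi_b\|_\infty\le\mu$.

By the choice of $J$, we have $\rho_b\le2$. For flat $b$, Lemma 5.1(b) gives $\rho_b\ge1/\Lambda$, and $\hat\psi_b=\sigma_b+O(\varepsilon)$ on $Q_b$.

Write $w_b=\rho_b\,\psi_b\star a+r_b$. By (4), $|\hat r_b|\le2\nu$ on $Q_b\setminus A_b$, and $|\hat r_b|\le\Lambda$ on $A_b$. Hence $\|r_b\|_\infty\le\Lambda(1/N+\nu\mu)$. Both $\|w_b\|_2$ and $\|\psi_b\star a\|_2$ are at most $\Lambda\sqrt\mu$. Since $B\mu\le1$, dropping the $r_b$ changes $U_t$ in Frobenius norm by at most

$$\Lambda(1/N+\nu\mu). \tag{11}$$

What remains is $(U'+U'')\operatorname{diag}(\rho_b\rho_{b+t})$. Here $U'$ collects the terms $i=j$, and $U''$ the terms $i\ne j$, of the matrix with entries

$$\sum_{i,j}\gamma_i\gamma_j\,\psi_{b+t}(x-x_i)\overline{\psi_b(x-x_j)}.$$

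**Step 2: the terms $i\ne j$.** Split the indices and condition on $a_{I'}$. With $g_b=\overline{\psi_b\star a_{I'}}$, we must bound

$$\sum_{i\in I}\gamma_iX(x_i),\qquad X(y)_{x,b}=\psi_{b+t}(x-y)\,g_b(x).$$

Lemma 5.1 gives

$$M_2:=\max_b\|g_b\|_2\prec\sqrt\mu,\qquad M_\infty:=\max_b\|g_b\|_\infty\prec\sqrt{\mu/N}+\mu/\sqrt s.$$

For uniform $y$, the matrix $X=X(y)$ is centered. By orthogonality of the $\psi_b$, the matrix $\mathbb EX^*X$ is diagonal, with entries at most $\mu M_2^2/N$. Since $|\hat\psi_b|\le1$, every $F\in\mathbb C^G$ satisfies

$$\mathbb E\|X^*F\|_2^2\le\frac1N\sum_b\|F\overline{g_b}\|_2^2\le\frac BN M_\infty^2\|F\|_2^2 .$$

The Frobenius norm of $X$ is at most $\sqrt{B\mu}\,M_\infty\le M_\infty$. Bernstein's inequality now gives

$$\|U''\|\prec\frac\mu{\sqrt N}+\Big(\sqrt{\frac BN}+\frac1{\sqrt s}\Big)\Big(\sqrt{\frac\mu N}+\frac\mu{\sqrt s}\Big)\le 2\Big(\frac\mu{\sqrt N}+\frac1N+\frac\mu s\Big). \tag{12}$$

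By (9), with high probability both (11) and (12) contribute at most $\Lambda\varepsilon^{-8}\vartheta\,\mu/\sqrt s$. This is less than $\sqrt\varepsilon\,\mu/\sqrt s$.

**Step 3: the terms $i=j$.** Column $b$ of $U'$ is $(\psi_{b+t}\overline{\psi_b})\star a^{(2)}$. The transform of $\psi_{b+t}\overline{\psi_b}$ is

$$N^{-1}\sum_{\xi'}\hat\psi_{b+t}(\xi+\xi')\,\hat\psi_b(\xi').$$

It is bounded by $\mu$. Since $o_{b+t}-o_b-o_t\in\{0,1\}^2$, it is supported in $W_t=o_t+\{0,1\}^2+Q-Q$. This set has at most $4|Q|$ elements. It omits $0$ because $t$ is admissible, so $|\hat a^{(2)}|\le\Lambda/\sqrt s$ on it.

Let $\Delta(\xi)=|Q\cap(Q+\xi)|/|Q|$. A unit shift in coordinate $j$ changes $\Delta$ by at most $1/q_j$, and no shift occurs in the second coordinate when $k_2=0$. So if $b$ and $b+t$ are flat, the transform above equals

$$\sigma_b\sigma_{b+t}\,\mu\Delta(\xi-o_t)+O(\varepsilon\mu).$$

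Define $\hat V_t(\xi)=\mu\Delta(\xi-o_t)\hat a^{(2)}(\xi)$. Put $S_t(b)=\rho_b\rho_{b+t}\sigma_b\sigma_{b+t}$ when both indices are flat, and $S_t(b)=0$ otherwise.

Each column of $U'\operatorname{diag}(\rho_b\rho_{b+t})-V_tS_t^{\mathsf T}$ has norm at most $\Lambda\mu^{3/2}/\sqrt s$. All but $2\varepsilon B$ columns satisfy this bound with an extra factor $\varepsilon$. The Frobenius norm is thus at most $\Lambda\sqrt\varepsilon\,\mu/\sqrt s$, which proves the first estimate.

Finally, $\Delta\ge\frac14$ on at least $|Q|/4$ frequencies. Lemma 5.1(c) therefore gives $\|V_t\|_2^2\ge\mu^3/(128s)$. Together with $\|S_t\|_2\ge\sqrt B/\Lambda$ and (9), this proves the second estimate. □

**LEMMA 5.4.** *With high probability, $\min_\pm\|\tilde a\mp a\|_2\le\Lambda\sqrt\varepsilon$.*

*Proof.* Suppose $\|U-VS^{\mathsf T}\|\le\delta\|V\|_2\|S\|_2$, with $V\neq 0$, $S\neq0$ real, and $\delta\le\frac12$. Then a unit leading right singular vector $\varphi$ of $U$ lies within $4\delta$ of a unimodular multiple of $S/\|S\|_2$. To see this, write $\|U\|\varphi=U^*\varphi'$ with $\|\varphi'\|_2=1$ and project onto $S^\perp$.

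Apply this to $U_t$ for admissible $t$. We may multiply $\varphi_t$ by a unimodular constant, since this does not change $T$. Then $\varphi_t$ is within $\Lambda\sqrt\varepsilon$ of $S_t/\|S_t\|_2$. The nonzero entries of that vector have modulus at least $1/(\Lambda\sqrt B)$. Hence, for all but $\Lambda\varepsilon B$ indices $b$, the number $\sigma_b\sigma_{b+t}\varphi_t(b)$ is nonzero with argument in $[-\pi/6,\pi/6]$. When this holds for both $b$ and $b+t$,

$$T(b,b+2t)=\sigma_b\sigma_{b+t}^2\sigma_{b+2t}=\sigma_b\sigma_{b+2t}.$$

So $T$ differs from $\sigma\sigma^{\mathsf T}$ in at most $\Lambda\varepsilon B^2$ entries, and $\|T-\sigma\sigma^{\mathsf T}\|\le\Lambda\sqrt\varepsilon B$. The same perturbation bound shows that, up to a common sign, $\tilde\sigma$ and $\sigma$ differ in at most $\Lambda\varepsilon B$ entries.

On a flat cell, Lemma 5.1(c) gives $(\operatorname{mean}_{Q_b}|Z|^2)^{1/2}=|c_b|(1+O(\varepsilon))$. If the sign of that cell is correct, the transform in step 4 of Table 1 differs there from $\pm\hat a$ by $O(\varepsilon)$ in root mean square.

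The other cells and the gaps between cells contain at most $\Lambda\varepsilon N$ frequencies. Apart from $\xi=0$, the mean square error on them is at most $\Lambda$. The frequency $0$ contributes at most $s/N$ to the squared $\ell^2$ error. Taking the real part does not increase the error. □

We turn to exactness. Let $\Omega=\{H\ne0\}$, and let $P$ be the orthogonal projection onto the frequencies in $\Omega$. This set is deterministic and symmetric. By (3), it omits at most $6\vartheta N$ frequencies. For real $v$, define

$$d(v)^2=\frac1N\sum_{\xi\in\Omega}\big(\operatorname{Im}(\hat v\,\overline{\hat a})\big)^2 .$$

**LEMMA 5.5.** *With high probability, every real $v$ satisfies*

$$\|Pv\|_2\le2d(v)+\Lambda\|v\|_1/\sqrt s .$$

*Proof.* We have

$$2d(v)^2=\frac1N\sum_\Omega|\hat a|^2|\hat v|^2-\operatorname{Re}\frac1N\sum_\Omega\overline{\hat a}^{\,2}\hat v^2 .$$

Expand both sums in pairs $(i,j)$. The terms $i=j$ give $\|Pv\|_2^2$ in the first sum. In the second they give at most $\Lambda s^{-1/2}\|Pv\|_2^2$ in modulus, since they involve $\hat a^{(2)}(2\xi)$ and $2\xi\ne0$ on $\Omega$.

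We bound the other terms on $\mathcal T=\{v:\|v\|_1\le R,\ \|Pv\|_2\le1\}$. After splitting, each sum has the form $\sum_{i\in I}\gamma_ig_v(x_i)$. The function $g_v$ depends only on $a_{I'}$ and $v$, and has sum zero. By Parseval's identity,

$$\|g_v-g_{v'}\|_2\le2\max_{\xi\ne0}|\hat a_{I'}|\ \|\hat v-\hat v'\|_\infty\qquad(v,v'\in\mathcal T).$$

Symmetrize and condition on all positions. For any $g$ we have $\sum\gamma_i^2|g(x_i)|^2\le\|a^{(2)}\|_\infty\|g\|_2^2$. The $\ell^2$ increments of the coefficients are thus at most $Y\|\hat v-\hat v'\|_\infty$, where $Y\prec s^{-1/2}$ by Lemma 5.1(b).

In the norm $\|\hat v\|_\infty$, the unit $\ell^1$ ball satisfies Maurey's bound and the volume bound [16; 5, §12.5]:

$$\log\mathcal N(\delta)\le\min\big(cL^2/\delta^2,\ N\log(1+2/\delta)\big).$$

Its entropy integral is $O(L^2)$. By Dudley's inequality, the supremum over $\mathcal T$ of the terms $i\ne j$ is $\prec R/\sqrt s$.

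Take $R=\sqrt s/L^{c}$ with $c$ a large absolute constant. With high probability, $2d(v)^2\ge\|Pv\|_2^2-\frac12$ on $\mathcal T$. By homogeneity, every $v$ satisfies either $\|Pv\|_2\le2d(v)$ or $\|Pv\|_2\le\|v\|_1/R$. □

The next lemma says that any vector with the phase of $a$ modulo $\pi$ is nearly proportional to $a$ on the support of $a$.

**LEMMA 5.6.** *With high probability, every real $v$ satisfies*

$$\sum_l|v(x_l)-\gamma_l\langle Pv,a\rangle|\le\Lambda\sqrt s\,d(v)+\Lambda\vartheta\big(\|v\|_1+\sqrt s\,\|Pv\|_2\big).$$

*Proof.* We first record that, for a fixed real $\kappa$ and a fixed set $I$,

$$\sup_{\|v\|_1\le1}\Big(\sum_{l\in I}|(\kappa\star v)(x_l)|-\frac sN\|\kappa\star v\|_1\Big)_+\prec\sqrt{\frac sN}\,\|\kappa\|_2+\|\kappa\|_\infty. \tag{13}$$

Indeed, the subtracted term is at least the expectation of the sum. Symmetrization and contraction reduce the supremum to $\max_y|\sum_{l\in I}\theta_l\kappa(x_l-y)|$, and Bernstein's inequality applies.

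Put $g=Pv$ and $F=a\star\check a\star g-a\star a\star\check g$. Then $\hat F=2i\,\hat a\operatorname{Im}(\hat g\,\overline{\hat a})$, so $\|F\|_2\le\Lambda d(v)$. Also,

$$F(x_l)=\sum_{i,j}\gamma_i\gamma_j\big[g(x_l-x_i+x_j)-g(x_i+x_j-x_l)\big].$$

The terms with $i=l$ vanish. Separating those with $i=j$ and those with $j=l$ gives

$$F(x_l)=g(x_l)-\gamma_l\langle g,a\rangle+\gamma_l(a\star g)(2x_l)-\sum_i\gamma_i^2g(2x_i-x_l)+R_l(v), \tag{14}$$

where $R_l(v)$ is the sum over $i,j$ such that $i,j,l$ are distinct.

By Cauchy–Schwarz and the multiplicity bound in Lemma 5.1(b), any function $F'$ satisfies

$$\sum_l|F'(x_l)|+\sum_l|F'(2x_l)|\le\Lambda\sqrt s\,\|F'\|_2 .$$

Hence $\sum_l|F(x_l)|\le\Lambda\sqrt s\,d(v)$. By the Fourier bounds in Lemma 5.1(b), the absolute values of the third and fourth terms on the right of (14) sum to at most $\Lambda\|g\|_2\le\Lambda\vartheta\sqrt s\,\|g\|_2$.

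For $R_l$, split the indices into three classes $I,I',I''$. Then $R_l(v)$ is $27$ times an average of

$$1_{l\in I}\big[(\kappa_1\star v)(x_l)-(\kappa_2\star\check v)(x_l)\big],\qquad \kappa_1=P(a_{I'}\star\check a_{I''}),\quad\kappa_2=P(a_{I'}\star a_{I''}).$$

Both kernels are independent of the positions indexed by $I$. For either kernel $\kappa$, Lemma 5.1(b) gives $\|\kappa\|_2\le\|\hat\kappa\|_\infty\prec1$. Since $\|Pa_{I''}\|_\infty\le\|Pa_{I''}\|_2\prec1$, Lemma 5.1(a) gives $\|\kappa\|_\infty\prec s^{-1/2}$. Moreover, $\|\kappa\star v\|_1\le\sqrt N\|\hat\kappa\|_\infty\|Pv\|_2$. Apply (13) conditionally on the kernels and average over partitions. The result is

$$\sup_{v\ne0}\frac{\sum_l|R_l(v)|}{\|v\|_1+\sqrt s\,\|Pv\|_2}\prec\vartheta .$$

It remains to replace $g(x_l)$ by $v(x_l)$. We have $v-Pv=\kappa_0\star v$ for a fixed kernel with $\|\kappa_0\|_2\le1$ and $\|\kappa_0\|_\infty\le6\vartheta$. Also $\|v-Pv\|_1\le\|v\|_1+\sqrt N\|Pv\|_2$. So (13) gives

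$$\sum_l|(v-Pv)(x_l)|\le\Lambda\vartheta\big(\|v\|_1+\sqrt s\,\|Pv\|_2\big).\qquad\square$$

*Proof of Theorem 3.1.* By construction $P\tilde a=\tilde a$. For every real $w$, Lemma 5.4 therefore gives

$$|\langle Pw,a\rangle|\le|\langle w,\tilde a\rangle|+\Lambda\sqrt\varepsilon\,\|Pw\|_2.$$

Combine this with Lemmas 5.5 and 5.6 and with $\sum|\gamma_l|\le\sqrt s$:

$$\sum_l|w(x_l)|\le\Lambda(\vartheta+\sqrt\varepsilon)\|w\|_1+\Lambda\sqrt s\,\big(d(w)+|\langle w,\tilde a\rangle|\big).$$

For $c_1$ and $C$ large, the first coefficient is at most $\frac14$. Since $a$ is supported on the $x_l$, every real $\lambda$ satisfies

$$\|\lambda a+w\|_1-\|\lambda a\|_1\ge\tfrac12\|w\|_1-\Lambda\sqrt s\,\big(d(w)+|\langle w,\tilde a\rangle|\big). \tag{15}$$

Take $\lambda=1/\langle a+e,\tilde a\rangle$. By (10) and Lemma 5.4, $\frac12\le|\lambda|\le2$. By (4), $\lambda(a+e)\in\mathcal A$.

**Part 1.** If $\eta=0$, we take $e=0$. Every point of $\mathcal A$ is then $\lambda a+w$ with $d(w)=0$ and $\langle w,\tilde a\rangle=0$. By (15), $\lambda a$ is the unique minimizer.

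**Part 2.** The convergence argument is the usual one for proximal gradient methods [2]. Let $\Phi(v)=\operatorname{dist}(v,\mathcal A)^2+\alpha\|v\|_1$. For every $v$, strong convexity of the $v$-step and Pythagoras' theorem give

$$\Phi(v^j)+\|v-v^j\|_2^2\le f(v,y^j)\le\Phi(v)+\|v-v^{j-1}\|_2^2 .$$

Taking $v=v^{j-1}$ shows that $\Phi(v^j)$ is nonincreasing. Summing over the iterations then gives

$$\Phi(v^j)\le\Phi(v)+\|v-v^0\|_2^2/j. \tag{16}$$

The coercive function $\Phi$ has minimizers, and the distance from $v^j$ to each of them is nonincreasing. By (16), every cluster point is a minimizer. Hence $v^j$ converges to a minimizer of $\Phi$, and $(v^j,y^j)$ converges to a minimizer of (6).

Now put $w=v^j-\lambda a$, $y=y^{j+1}$ and $r=\|v^j-y\|_2$. Then $|\langle w,\tilde a\rangle|\le2r+4\nu$. On $\Omega$ we have

$$\operatorname{Im}(\hat w\,\overline{\hat a})=\operatorname{Im}\big((\hat v^j-\hat y)\,\overline{(\hat a+\hat e)}\big)-\operatorname{Im}(\hat v^j\,\overline{\hat e}).$$

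So $d(w)\le\Lambda r+\nu(\|Pw\|_2+4)$. By Lemma 5.5,

$$d(w)\le\Lambda(r+\nu)+\Lambda\nu\|w\|_1/\sqrt s .$$

Since $\nu\le L^{-C}$, inequality (15) becomes

$$\|v^j\|_1-\|\lambda a\|_1\ge\tfrac14\|w\|_1-\Lambda\sqrt s\,(r+\nu).$$

Use (16) with $v=\lambda a$, whose distance from $\mathcal A$ is at most $2\nu$:

$$r^2+\frac{\tau\|w\|_1}{4\sqrt s}\le4\nu^2+\frac{\|v^0-\lambda a\|_2^2}j+\Lambda\tau(r+\nu).$$

The last term is at most $r^2+\nu^2+\Lambda^2\tau^2$. Cancel $r^2$, divide by $\tau$, and use $\|a\|_1\ge\sqrt s/\Lambda$ from (10). This gives (8). □

## REFERENCES

[1] A. Ahmed, B. Recht and J. Romberg, *Blind deconvolution using convex programming*, IEEE Trans. Inform. Theory, Vol. 60, 2014.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., Vol. 2, 2009.

[3] T. F. Chan and C. K. Wong, *Total variation blind deconvolution*, IEEE Trans. Image Process., Vol. 7, 1998.

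[4] T. F. Chan and C. K. Wong, *Convergence of the alternating minimization algorithm for blind deconvolution*, UCLA CAM Report 99-19, 1999.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[6] M. Hayes, J. Lim and A. Oppenheim, *Signal reconstruction from phase or magnitude*, IEEE Trans. Acoust. Speech Signal Process., Vol. 28, 1980.

[7] S. Hopkins, T. Schramm, J. Shi and D. Steurer, *Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors*, Proc. STOC, 2016.

[8] L. Jacques and T. Feuillen, *The importance of phase in complex compressive sensing*, arXiv:2001.02529.

[9] D. Kundur and D. Hatzinakos, *A novel blind deconvolution scheme for image restoration using recursive filtering*, IEEE Trans. Signal Process., Vol. 46, 1998.

[10] H.-W. Kuo, Y. Zhang, Y. Lau and J. Wright, *Geometry and symmetry in short-and-sparse deconvolution*, SIAM J. Math. Data Sci., Vol. 2, 2020.

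[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[12] A. Levin, Y. Weiss, F. Durand and W. Freeman, *Understanding and evaluating blind deconvolution algorithms*, Proc. CVPR, 2009.

[13] K. S. Lii and M. Rosenblatt, *Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes*, Ann. Statist., Vol. 10, 1982.

[14] M.-H. Nguyen, E. Pauwels and P. Weiss, *A Morse–Bott framework for blind inverse problems: local recovery guarantees and the failure of the MAP*, arXiv:2508.02923.

[15] D. Perrone and P. Favaro, *A clearer picture of blind deconvolution*, arXiv:1412.0251.

[16] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., Vol. 61, 2008.

[17] Q. Sun and D. Donoho, *Convex sparse blind deconvolution*, arXiv:2106.07053.

[18] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., Vol. 12, 2012.

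[19] Y. You and M. Kaveh, *A regularization approach to joint blur identification and image restoration*, IEEE Trans. Image Process., Vol. 5, 1996.
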